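# The Limits of Partitioned Greedy Information Gathering in Stationary Gaussian Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $m$ robots can plan observations without communicating if each robot selects greedily within its own cell of the workspace. The known guarantee for this method is a fraction of order $1/m$ of the optimal mutual information. We study how far it can be improved for stationary Gaussian fields in the plane. Isotropy and smoothness do not help. For every $m$, every $\varepsilon>0$ and every sufficiently large per-robot budget, we construct an isotropic field, with very high signal-to-noise ratio, on which exact greedy selection obtains less than $(2+\varepsilon)/m$ of the optimum. This holds for every equal-area convex partition of a square and every way of breaking ties. A condition on the spectrum removes the dependence on $m$. Suppose that the spectral density is radially nonincreasing, the cells are convex and of comparable size, and the cells and workspace have bounded aspect ratio. Then the same algorithm obtains a constant fraction of the optimum, uniformly in the team size, budget, kernel and noise level.

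## 1 Introduction

Dividing a workspace among robots is an attractive way to monitor a large environment, because each robot solves a small problem and waits for no other. Patten, Fitch and Sukkarieh [Patten *et al.*, 2013] proposed an algorithm of this kind. Each of $m$ robots greedily selects $K/m$ observations in its own cell, and the data are fused at the end. They state a guarantee of $(1-1/e)/m$ times the information in the best $K$ observations. They also report that simulated performance often exceeds this bound, in experiments that include estimating a Gaussian process.

For general submodular objectives, a loss of order $m$ is easy to explain: all useful locations may lie in one cell. In a *stationary* field every location is equally uncertain, so this explanation is unavailable. It is therefore natural to ask whether the factor $1/m$ is needed for such fields.

In this paper, we first show that it is, even for a smooth *isotropic* field. Our covariance is the sum of a Bessel kernel and a squared exponential kernel, both of very large amplitude. The Bessel component is almost harmonic, and the maximum principle drives exact greedy selection onto the edges of each cell. Observations along a few lines reveal little about the other component. A single field defeats all equal-area convex partitions of a square. In particular, the stated guarantee cannot be raised by a factor of $3.2$ on isotropic fields.

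We then show that the loss is bounded by a constant when the spectral density is *radially nonincreasing* and the partition is regular in shape. This class contains the squared exponential, Matérn and rational quadratic kernels, and all their sums. The constant depends only on the shape bound. In particular, the correlation length may exceed the size of the workspace, so that observations in different cells are strongly dependent. The main step is a structure theorem for the points selected by one greedy robot.

## 2 Related Work

Greedy selection by one agent achieves the ratio $1-1/e$ [Nemhauser *et al.*, 1978]. Without communication, $m$ greedy agents achieve only order $1/m$ on general objectives [Grimsman *et al.*, 2019]. Partition-based methods for large data sets obtain better ratios by letting each machine propose $K$ elements and then selecting again centrally [Mirzasoleiman *et al.*, 2016]. With a random partition and only $K/m$ elements per machine, the ratio has order $m^{-1/2}$ [Mirrokni and Zadimoghaddam, 2015]. Other guarantees use sequential planning [Singh *et al.*, 2009], or have error terms that depend on the redundancy between agents [Corah and Michael, 2018]. We know of no earlier ratio for independent greedy robots that is uniform in both team size and correlation length.

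The growth of the maximum information gain has been studied under assumptions on spectral decay [Srinivas *et al.*, 2010; Janz *et al.*, 2026]. Our upper estimate of the optimum uses eigenvalue tails, as is usual in that literature. The closest result to our structure theorem is that noise-free greedy points are quasi-uniform for Sobolev kernels [Wenzel *et al.*, 2021]. Its constants depend on the kernel. Our setting requires uniformity in the kernel and the noise, including for analytic kernels.

The tendency of maximum-variance selection to favour boundaries is well known [Krause *et al.*, 2008]. For greedy interpolation points of complex polynomials, it follows from the maximum principle [Leja, 1957]. Our example realises this mechanism in a stationary field, using flat limits of kernels [Fornberg *et al.*, 2006; Barthelmé and Usevich, 2021]. Our positive result borrows three techniques: the inequality for separated exponentials of [Ingham, 1936], the tangential Bernstein inequality of [Kroó, 2019] (see also [Dai and Prymak, 2022]), and the determinant argument of [DeVore *et al.*, 2013]. We prove the versions that we need.

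## 3 Problem Statement

Let $X$ be a centred stationary Gaussian field on $\mathbb R^2$ with continuous covariance $k$, where $k(0)>0$. An observation at $x$ returns $X(x)$ plus independent standard Gaussian noise. Other noise levels are covered by scaling $k$. The information in a finite multiset $Z$ of locations is

$$F(Z)=I(X;Z)=\tfrac12\log\det(I+\Sigma_Z),\qquad \Sigma_Z=(k(x-y))_{x,y\in Z}. \tag{1}$$

We write $\sigma_Z^2(x)$ for the posterior variance of $X(x)$, and $F_K^*$ for the maximum of $F$ over $K$ observations in a compact convex workspace $Q$.

The workspace is partitioned into closed convex cells $q_1,\dots,q_m$ with disjoint interiors. When the prior uncertainty is uniform, the rule of [Patten *et al.*, 2013] asks for cells of equal area. Each robot selects $\gamma=K/m$ locations, where $\gamma$ is an integer.

In a *greedy run*, each selection maximises the posterior variance over the robot's cell, given only that robot's earlier selections. In a *weak run*, each selection attains at least half of this maximum. Ties are broken arbitrarily. The output $Z$ is the multiset of all $K$ selections. Section 5.1 treats locations restricted to a grid.

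## 4 Information Gathering

We collect some standard facts. Write $k(x-y)=\langle\Phi(x),\Phi(y)\rangle$ in a real Hilbert space $H$. The operator $A_Z=\sum_{z\in Z}\Phi(z)\otimes\Phi(z)$ has the same nonzero eigenvalues as $\Sigma_Z$. With $f_a=\langle a,\Phi(\cdot)\rangle$,

$$\sigma_Z(x)=\|(I+A_Z)^{-1/2}\Phi(x)\|=\max\Big\{f_a(x):\|a\|^2+\sum_{z\in Z}f_a(z)^2\le1\Big\}, \tag{2}$$

$$F(Z\cup\{x\})-F(Z)=\tfrac12\log(1+\sigma_Z^2(x)). \tag{3}$$

Variances decrease as observations are added. Hence $F$ is monotone and submodular, and maximising variance is the same as maximising marginal information.

On positive semidefinite matrices, $\log\det(I+A)$ is monotone, concave and subadditive, and lies between $\log(1+\operatorname{tr}A)$ and $\operatorname{tr}A$. We also use the following *tail bound*. If $w$ vectors lie within distance $\rho$ of a subspace of dimension at most $N$, then the eigenvalues of their Gram matrix after the $N$ largest sum to at most $w\rho^2$.

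An optimal multiset splits into at most $2m$ pieces, each lying in one cell and having at most $\gamma$ points. Some piece has value at least $F_K^*/(2m)$. The bound of [Nemhauser *et al.*, 1978], applied in that cell, shows that every greedy run satisfies

$$F(Z)\ge\frac{1-1/e}{2m}F_K^*. \tag{4}$$

## 5 Isotropic Fields

The order of (4) cannot be improved for isotropic fields.

**Theorem 1** (Limit of the Decentralised Algorithm)**.** *Let $Q$ be a unit square, and fix $m\ge1$ and $0<\varepsilon\le1$. Let $\gamma$ be sufficiently large, and put $p=\lceil\gamma/2\rceil$ and $w=p^{1/3}$. For all sufficiently small $\lambda>0$, the covariance*

$$k(x)=\lambda^{-2(2p+1)}J_0(\lambda|x|)+\lambda^{-2p}\exp\big(-\lambda^{2w}|x|^2/2\big) \tag{5}$$

*has the following property. For every partition of $Q$ into $m$ convex cells of area at least $\varepsilon/m$, every greedy run satisfies*

$$F(Z)<\frac{2+\varepsilon}{m}F_K^*. \tag{6}$$

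*Proof.* Centre $Q$ at the origin. Until the last step, $m,\varepsilon,\gamma$ are fixed and $\lambda\to0$. Constants may depend on the fixed parameters.

*Features.* In polar coordinates, put $u_0=J_0(\lambda r)$, and for $j\ge1$ put

$$u_j=\sqrt2J_j(\lambda r)\cos j\vartheta,\qquad u_{-j}=\sqrt2J_j(\lambda r)\sin j\vartheta.$$

The addition formula for Bessel functions gives $J_0(\lambda|x-y|)=\sum_{j\in\mathbb Z}u_j(x)u_j(y)$. By their power series, $\|u_j\|_{C^1(Q)}\le C\lambda^{|j|}/|j|!$. Moreover, $\lambda^{-|j|}u_j$ converges in $C^1(Q)$ to a harmonic polynomial $h_j$, and the $h_j$ are linearly independent.

For $\alpha\in\mathbb N_0^2$, put

$$e_\alpha(x)=e^{-\lambda^{2w}|x|^2/2}\,\lambda^{w|\alpha|}x^\alpha/\sqrt{\alpha!}.$$

The functions $\lambda^{-2p-1}u_j$ and $\lambda^{-p}e_\alpha$ are the coordinates of a feature map $\Phi$ for (5).

*Selections lie on edges.* Each cell is the intersection of $Q$ with $m-1$ half-planes, so it has at most $m+3$ sides. We claim that, for small $\lambda$, no robot makes more than $m+4$ selections in the interior of its cell, whatever the partition and the run.

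Otherwise there are counterexamples along a sequence $\lambda\to0$, with cells $q^\lambda$ and selections $x_1^\lambda,\dots,x_\gamma^\lambda$. Pass to a subsequence on which the indices of the interior selections are fixed, $x_t^\lambda\to x_t$, and $q^\lambda\to q$. The polygon $q$ has positive area and at most $m+3$ vertices. Eventually all $q^\lambda$ contain a fixed disc $B$.

Fix $t\ge2$. Let $M$ be the posterior standard deviation at $x_t^\lambda$ just before it is selected, and let $f$ attain the maximum in (2). By (2) and the greedy rule,

$$f(x_t^\lambda)=M,\qquad |f|\le M\text{ on }q^\lambda,\qquad |f(x_s^\lambda)|\le1\quad(s<t). \tag{7}$$

Since $t-1<2p+1$, some unit vector $a$ supported on the Bessel coordinates $|j|\le p$ has $f_a(x_s^\lambda)=0$ for all $s<t$. Both $a$ and $-a$ are feasible in (2). Linear independence of the $h_j$ on $B$ gives

$$M\ge\max_B|f_a|\ge c\lambda^{-2p-1}\lambda^p=c\lambda^{-p-1}.$$

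The terms of $f$ with $|j|>p$, together with all its terms in $e_\alpha$, have $C^1$ norm $O(\lambda^{-p})=o(M)$. The rest of $f/M$ is a combination of the functions $\lambda^{-|j|}u_j$ with $|j|\le p$. It is bounded on $B$, so its coefficients are bounded. Along a further subsequence, $f/M$ therefore converges in $C^1(Q)$ to a harmonic polynomial $h$. By (7),

$$h(x_t)=1,\qquad |h|\le1\text{ on }q,\qquad h(x_s)=0\quad(s<t).$$

Thus $x_t$ differs from all earlier limits, and $h$ is not constant. By the maximum principle, $x_t\in\partial q$.

If $x_t^\lambda$ is interior, then $\nabla f(x_t^\lambda)=0$, so $\nabla h(x_t)=0$. Hopf's lemma says that a nonconstant harmonic function has nonzero normal derivative at a boundary maximum touched by an interior disc. Hence $x_t$ is a vertex of $q$. The limits are distinct, so at most $m+3$ indices $t\ge2$ are interior. This contradiction proves the claim.

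*Information collected.* Put $\ell=\log(1/\lambda)$ and $n=\lceil w^2\rceil$. We split $\Sigma_Z$ according to the features and use subadditivity.

A Bessel feature with $|j|\le2p$ contributes at most $(2p+1-|j|)\ell+O(1)$ to $F(Z)$. These contributions sum to $(2p+1)^2\ell+O(1)$. The remaining Bessel features give a matrix of bounded trace. So do the features $\lambda^{-p}e_\alpha$ with $|\alpha|\ge n$, since $wn\ge p$.

The features with $|\alpha|<n$ are polynomials of degree less than $n$, times a common factor. On a line they span a space of dimension at most $n$. By the claim, their matrix has rank at most $m(m+4)(n+1)$. Its eigenvalues are at most $K\lambda^{-2p}$. Uniformly over partitions and runs, we obtain

$$F(Z)\le\big[(2p+1)^2+m(m+4)(n+1)p\big]\ell+O(1). \tag{8}$$

*Information available.* Take $K$ points of a fixed $s\times s$ grid in $Q$, where $s=\lceil\sqrt K\rceil$. The monomials of degree at most $2s$ span all functions on these points. The smallest eigenvalue of the covariance matrix is therefore at least $c\lambda^{-2p+4sw}$, and

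$$F_K^*\ge K(p-2sw)\ell-O(1). \tag{9}$$

As $\gamma\to\infty$ with $m$ fixed, we have $n=O(p^{2/3})$, $sw=O(p^{5/6})$ and $K\sim2pm$. The ratio of the coefficients of $\ell$ in (8) and (9) tends to $2/m$. Taking $\gamma$ large and then $\lambda$ small proves (6). □

### 5.1 Relation to the Gridded Model

The algorithm of [Patten *et al.*, 2013] selects distinct points from a grid. For a fixed covariance from Theorem 1, inequality (6) also holds on every sufficiently fine grid. Otherwise, take violating runs with grid spacing tending to zero, and pass to a subsequence on which cells and selections converge. Posterior variances and $F$ are continuous, so the limit is a greedy run violating (6).

The same argument allows the Bessel term to be multiplied by $e^{-\tau|x|^2}$ for sufficiently small $\tau>0$. The example can therefore have a smooth, positive spectral density.

For any fixed covariance, partition and budget, uniform continuity also shows that greedy selection on a sufficiently fine grid is a weak run. The next theorem thus applies to such grids as well.

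## 6 Fields with Monotone Spectra

Call a partition *$\kappa$-regular*, where $\kappa\ge1$, if the following hold in some unit of length:

- $Q$ lies in a disc of radius $R=\kappa\sqrt m$.
- Each cell lies in a disc of radius $1$ and contains the concentric disc of radius $1/\kappa$.

For every $m$, a square has such a partition into equal-area rectangles, with an absolute value of $\kappa$.

**Theorem 2** (Performance for Monotone Spectra)**.** *For every $\kappa$ there is $c(\kappa)>0$ with the following property. Suppose that $k(x)=\int e^{i\xi\cdot x}S(|\xi|)\,d\xi$ with $S$ nonincreasing. Then, for all $m$ and $\gamma$, every weak run on a $\kappa$-regular convex partition satisfies*

$$F(Z)\ge c(\kappa)F_K^*. \tag{10}$$

Some shape condition is needed. If all cells share a vertex and $\gamma=1$, every robot may select that vertex. For a squared exponential kernel of growing amplitude, the ratio then tends to $1/m$.

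The proof occupies the rest of this section. We show that each robot either spreads out a constant fraction of its selections, or collects high-frequency information that other robots cannot duplicate. The positive constants $c,C$ may change between occurrences. They depend only on $\kappa$ and on constants in the hypotheses of the statement concerned. Numbered constants are fixed.

### 6.1 Spectral Estimates

A radially nonincreasing density is a mixture of uniform densities on discs. Hence there is a measure $\nu$ on $(0,\infty)$, of mass $k(0)$, for which we may take

$$\Phi(x)(\omega,\zeta)=e^{i\omega\zeta\cdot x}.$$

Here $\omega$ has measure $\nu$, $\zeta$ is uniform on the unit disc, and $H$ is the corresponding $L^2$ space, regarded as a real Hilbert space. For $\rho>0$ and real $d\ge1$, define

$$g_\rho(d)=\int\min(1,\rho\omega/d)^d\,d\nu(\omega).$$

This function is nonincreasing in $d$, and

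$$g_\rho(d)\ge\nu[d/\rho,\infty),\qquad g_R(Rd)\le g_1(d). \tag{11}$$

**Lemma 1.** *Let $N\ge3d$ be an integer. On a disc of radius $\rho$, the part of $\Phi$ with $\omega\le d/\rho$ is within $(3d/N)\sqrt{g_\rho(d)}$ of an $H$-valued polynomial of degree less than $N$.*

*Proof.* Expand the exponential about the centre of the disc. The remainder is at most $(\rho\omega)^N/N!\le(e\rho\omega/N)^N\le(3d/N)(\rho\omega/d)^d$. Square and integrate. □

**Lemma 2.** *There are absolute constants $C_0,c>0$ such that every $(C_0\rho/d)$-separated set $T$ in a disc of radius $\rho$ satisfies $\Sigma_T\succeq c\,g_\rho(d)I$.*

*Proof.* Centre the disc at the origin, and put $h=C_0\rho/d$ with $C_0\ge8$. The case $|T|=1$ is immediate. Otherwise $d\ge4$, and packing gives $|T|\le(1+2\rho/h)^2\le d^2$.

For a real unit vector $a$, let $Y(\xi)=\sum_{x\in T}a_xe^{i\xi\cdot x}$. Write $\|Y\|_\omega$ for its root mean square on $|\xi|\le\omega$. Then $a^{\mathsf T}\Sigma_Ta=\int\|Y\|_\omega^2\,d\nu$.

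Fix a nonzero smooth radial function $0\le\psi\le1$ supported in the unit disc. Then

$$\|Y\|_\omega^2\ge\pi^{-1}\sum_{x,y}a_xa_y\hat\psi(\omega(x-y)).$$

Since $|\hat\psi(z)|\le C|z|^{-3}$, the absolute off-diagonal row sums of this matrix are at most $C(\omega h)^{-3}$. Hence there are absolute constants $c_0,C'$ such that $\|Y\|_\omega\ge c_0$ for all $\omega\ge\omega_0=C'/h$.

Now let $\omega=\tau\omega_0$ with $0<\tau\le1$. Put $\eta=C'/C_0$, so that $\rho\omega/d=\eta\tau$. Let $N=\lfloor d/2\rfloor\ge d/3$, and let $P$ be the Taylor polynomial of $Y$ at zero of degree less than $N$. As $\sum|a_x|\le d$,

$$\|Y-P\|_\omega\le d(e\rho\omega/N)^N\le3N(9\eta\tau)^N.$$

By Markov's inequality, the maximum of $|P|$ on a disc is at most $CN^2$ times its root mean square there. Chebyshev's growth bound along diameters then gives $\|P\|_{\omega_0}\le(C''/\tau)^N\|P\|_\omega$, with an absolute $C''\ge1$.

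Choose $C_0$ so large that $\eta\le1/C''$ and $3N(9\eta C'')^N\le c_0/4$ for all $N\ge1$. Taking $\tau=1$ gives $\|P\|_{\omega_0}\ge c_0/2$. For every $\tau\le1$ it follows that $\|Y\|_\omega\ge(c_0/4)(\tau/C'')^N$. Since $2N\le d$, we have $\|Y\|_\omega^2\ge c(\eta\tau)^d$. Integrating over $\omega$ finishes the proof. □

### 6.2 Informative Sets of Observations

A multiset is *$(h,b)$-sparse* if every closed disc of radius $h$ contains at most $b$ of its points. It is then $(th,Ct^2b)$-sparse for all $t\ge1$. By greedy colouring, it also splits into at most $b$ sets that are $h$-separated.

**Lemma 3.** *Let $v>0$, $\theta=v/(1+v)$ and $\Omega\ge1$, and suppose that $\nu[\Omega,\infty)\ge cv$. If $W\subset Q$ is $(1/\Omega,C/\theta)$-sparse, then $F(W)\ge c|W|\log(1+v)$.*

*Proof.* Split $W$ into $B$ sets $T_l$, possibly empty, that are $(C_0/\Omega)$-separated, with $1/\theta\le B\le C/\theta$. Lemma 2 with $\rho=R$ and $d=R\Omega$, together with (11), gives $\Sigma_{T_l}\succeq cvI$. By concavity,

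$$2F(W)\ge\frac1B\sum_l\log\det(I+BA_{T_l})\ge\frac{|W|}{B}\log(1+cBv)\ge c|W|\theta\log(2+v).$$

Finally, $\theta\log(2+v)\ge c\log(1+v)$. □

For integers $i\ge0$, put $a_i=K4^{-i}g_R(2^i)$. Let $i_*$ be the first index for which $a_i\le1$ or $4^i\ge K$, and put $d_*=2^{i_*}$. Spreading observations at resolution $R/d_*$ is enough for a constant ratio.

**Lemma 4.** *If $W\subset Q$ has at least $cK$ points and is $(R/d_*,CK/d_*^2)$-sparse, then $F(W)\ge cF_K^*$.*

*Proof.* Apply Lemma 1 with $\rho=R$, $d=2^i$ and $N=3d$, and bound the remaining frequencies by (11). All vectors $\Phi(x)$ with $x\in Q$ lie within $\sqrt{2g_R(2^i)}$ of a subspace of dimension at most $6\cdot4^i$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues for any $K$ observations. The tail bound gives $\sum_{j>6\cdot4^i}\mu_j\le2\cdot4^ia_i$, so $\mu_j\le a_i$ for $j\ge8\cdot4^i$. Group the eigenvalues at the indices $8\cdot4^i$ with $i\le i_*$. The final group is empty if $4^{i_*}\ge K$. Otherwise $a_{i_*}\le1$, and we bound its contribution by its sum. This gives

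$$F_K^*\le C\log(1+Kk(0))+C\sum_{i\le i_*}4^i\log(1+a_i). \tag{12}$$

The first term is at most $CF(W)$, because $\operatorname{tr}A_W=|W|k(0)$.

For each $i\le i_*$, split $W$ into at most $CK4^{-i}$ sets that are $(C_0R2^{-i})$-separated. Each has at most $C4^i$ points, by packing. Since $|W|\ge cK$, at least $cK4^{-i}$ of them have at least $c4^i$ points. Choose one of these uniformly, and let $\Pi_i$ be the orthogonal projection onto the span of its features. By Lemma 2, $\Pi_i$ has rank at least $c4^i$, and $A_W\succeq ca_i\,\mathbb E\Pi_i$.

Put $b_i=\frac14a_i^{-1/2}$ for $i<i_*$, and $b_{i_*}=\frac12$. These weights sum to at most one, since $a_{i+1}\le a_i/4$ and $a_i>1$ for $i<i_*$. By monotonicity and concavity,

$$2F(W)\ge\mathbb E\log\det\Big(I+c\sum_{i\le i_*}b_ia_i\Pi_i\Big).$$

For $s\in(c4^{i-1},c4^i]$, the $\lceil s\rceil$-th largest eigenvalue of $\sum_jb_ja_j\Pi_j$ is at least $b_ia_i$. Integrating over these disjoint intervals gives

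$$F(W)\ge c\sum_{i\le i_*}4^i\log(1+b_ia_i)\ge c\sum_{i\le i_*}4^i\log(1+a_i).$$

Comparison with (12) proves the lemma. □

### 6.3 Analysis of One Robot

Fix a cell $q$, with its two discs centred at the origin. Let $Z_q$ be its $\gamma$ selections in a weak run. Define

$$v=\tfrac12\max_q\sigma_{Z_q}^2,\qquad\theta=\frac{v}{1+v},\qquad n=\max\big(1,\sqrt{\gamma\theta}\big). \tag{13}$$

**Lemma 5.** *There are constants $C_1,C_2\ge1$ such that $g_1(C_1n)\le C_2v$. Moreover, $d_*\le CRn$.*

*Proof.* The eigenvalues of $A_{Z_q}$ satisfy

$$\sum_j\frac{\mu_j}{1+\mu_j}=\sum_{x\in Z_q}\sigma_{Z_q}^2(x)\le2\gamma v.$$

At most $\min(\gamma,4\gamma v)\le5n^2$ of them exceed one. Let $\Pi$ project onto the orthogonal complement of the corresponding eigenvectors, so that $(I+A_{Z_q})^{-1}\succeq\Pi/2$.

For large $C_1$, the cell contains a $C_0/(C_1n)$-separated set $T$ of at least $10n^2$ points. By (2) and Lemma 2,

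$$2v|T|\ge\tfrac12\operatorname{tr}(\Pi A_T)\ge c(|T|-5n^2)g_1(C_1n).$$

This proves the first assertion.

Suppose that $2^i\ge LRn$, where $L\ge C_1$ is a constant. Then $g_R(2^i)\le C_2v$ by (11), and $K4^{-i}\le1/(L^2\theta)$. Take $L^2\ge2C_2$. If $v\ge1$, then $4^i\ge K$. If $v<1$, then $a_i\le1$. In both cases $i\ge i_*$, so $d_*\le2LRn$. □

We use Bernstein's inequality: a polynomial $P$ of degree at most $N$ satisfies $|P'(x)|\sqrt{(x-a)(b-x)}\le N\max_{[a,b]}|P|$ on $[a,b]$.

**Lemma 6.** *For $J\ge1$ and $0<\delta\le1/2$, the cell can be partitioned into sets, called inner and outer boxes, such that:*

1. *every $H$-valued polynomial $P$ of degree at most $N$ varies by at most $C(N/J)\max_q\|P\|$ on each box;*
2. *there are at most $C(J+\sqrt\delta J^2)$ outer boxes;*
3. *every disc of radius $1/J$ meets at most $C/\delta^2$ inner boxes.*

*Here $C$ depends only on $\kappa$.*

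*Proof.* By taking inner products, it suffices to treat scalar $P$ with $|P|\le1$ on $q$.

Cut $(1-\delta)q$ by a square grid of side $\delta/J$ to form the inner boxes. Each point of $(1-\delta)q$ is the centre of a disc of radius $\delta/\kappa$ in $q$, so $|\nabla P|\le\kappa N/\delta$ there. This gives properties 1 and 3 for these boxes.

We next divide $\partial q$ into at most $CJ$ arcs on which $P$ varies by at most $CN/J$. In any rotated coordinates, the lower boundary over $|t|\le1/(2\kappa)$ is the graph of a convex function $f$, with $f\le-1/(2\kappa)$ and $|f'|\le2\kappa$. The region between this graph and the horizontal axis lies in $q$. A bounded number of the arcs $|t|\le1/(4\kappa)$ cover $\partial q$. On one such arc, define

$$M(t)=1+\sup_{0<|s|\le1/(4\kappa)}\frac{|f'(t+s)-f'(t)|}{|s|},$$

using right derivatives. The measure $f''$ has bounded mass on $|t|\le1/(2\kappa)$. The Hardy–Littlewood maximal inequality gives $|\{M>u\}|\le C/u$, and hence $\int\sqrt M\le C$.

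Where $M(t)$ is finite, the parabola

$$s\mapsto\big(t+s,\ f(t)+f'(t)s+M(t)s^2\big),\qquad |s|\le c/\sqrt{M(t)},$$

stays between the graph and the axis. Along it, $P$ has degree at most $2N$. Bernstein's inequality at $s=0$ gives $|\frac{d}{dt}P(t,f(t))|\le CN\sqrt{M(t)}$ almost everywhere. Dividing the arc into $\lceil J\rceil$ pieces with equal $\int\sqrt M$ gives the required arcs.

The remaining points of $q$ have the form $sz$, with $z\in\partial q$ and $1-\delta<s\le1$. Divide the range of $s$ into at most $1+\sqrt\delta J$ intervals on which $\sqrt{1-s}$ varies by at most $1/J$. An outer box consists of the points $sz$ with $s$ in one interval and $z$ in one arc. Changing $z$ changes $P$ by at most $CN/J$, by the arc estimate applied to $P(s\,\cdot)$. The same holds for changing $s$, since $|\frac{d}{ds}P(sz)|\le N/\sqrt{s(1-s)}$. □

**Lemma 7** (Structure of Greedy Selections)**.** *Some submultiset of $Z_q$ with at least $\gamma/8$ points is either*

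- *(I) $(1/n,C\gamma/n^2)$-sparse, or*
- *(II) $(1/\Omega,C/\theta)$-sparse, for some $\Omega\ge1$ with $\nu[\Omega,\infty)\ge cv$.*

*Proof.* If $n\le n_0$, for a constant $n_0\ge1$ chosen below, then $Z_q$ itself satisfies (I). Assume that $n>n_0$, so that $n^2=\gamma\theta$.

Let $x_t$ be the $t$-th selection, and let $v_t$ be the maximum variance in $q$ just before it. The sequence $v_t$ is nonincreasing, and $x_t$ has variance at least $v_t/2\ge v$. Let $A_t$ be the operator of the first $t-1$ selections. Then $G_t=(I+A_t)^{-1/2}$ is a contraction.

*Decomposition.* Put $\eta=1/100$, $D=C_1n$ and $C_3=C_2/\eta^2$. Let $\Omega$ be the least number at least $D$ with $\nu(\Omega,\infty)\le\eta^2v$. Either $\Omega=D$ or $\nu[\Omega,\infty)\ge\eta^2v$.

By Lemmas 1 and 5, the part of $\Phi$ with $\omega\le D$ is within $\eta\sqrt v$ on $q$ of a polynomial $P$ of degree at most $Cn$. Let $U$ be the part with $D<\omega\le\Omega$. Since $\nu(D,\infty)\le C_2v$, we have $\Phi=P+U+E$ on $q$, where

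$$\|E\|\le2\eta\sqrt v,\qquad\|U\|\le\sqrt{C_2v},\qquad\|U(x)-U(y)\|\le\sqrt{C_2v}\,\Omega|x-y|. \tag{14}$$

By (2) and (14), $\|G_tP\|\le C\sqrt{v_t}$ on $q$. Take the boxes of Lemma 6 with $J$ a sufficiently large constant multiple of $n$. Then, for every $t$, the polynomial $G_tP$ varies by at most $\eta\sqrt{v_t/C_3}$ on each box. We fix $\delta$ later. Separately, cut the plane into square *tiles* of side $c/\Omega$, on each of which $U$ varies by at most $\eta\sqrt v$.

*Counting selections.* We claim that any submultiset $W$ of $Z_q$ that is covered by $N_1$ boxes, and also by $N_2$ tiles, satisfies

$$|W|\le C_4(N_1+N_2)/\theta, \tag{15}$$

where $C_4$ is independent of $\delta$ and $n_0$. Call $x_t$ *early* if $v_t\ge C_3v$, and *late* otherwise.

Suppose that $x_t$ is early. By (14), $G_t\Phi$ varies by at most $7\eta\sqrt{v_t}$ on its box. Let $e$ be the unit vector along $G_t\Phi(x_t)$, whose norm is at least $\sqrt{v_t/2}$. Every previous selection $y$ in the same box has $\langle e,G_t\Phi(y)\rangle\ge\sqrt{v_t}/2$. Since $G_tA_tG_t\preceq I$, there are at most $4/v_t$ such selections. Each box therefore holds at most $1+2/v\le2/\theta$ early selections.

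Now suppose that $W$ has $w$ late selections, and put $N=N_1+N_2$. We may assume that $w>N$. Let $\tau$ be the first late index of the run, and consider the $w$ vectors $G_\tau\Phi(x)$ for these selections. Their squared norms are at most $C_3v$. They lie within $4\eta\sqrt v$ of a subspace of dimension at most $N$, spanned by one value of $G_\tau P$ per box and one value of $G_\tau U$ per tile.

Their Gram matrix $\Gamma$ is their covariance given the selections before $\tau$. Omitting observations can only increase variances, so the chain rule gives $\det(I+\Gamma)\ge(1+v)^w$. Let $\mu_j$ be the eigenvalues of $\Gamma$. Apply Jensen's inequality to the $N$ largest. For the others, use $\log(1+u)\le u$ and the tail bound. We obtain

$$0\le\sum_{j=1}^w\log\Big(1-\theta+\frac{\theta\mu_j}{v}\Big)\le N\log\Big(1+\frac{C_3\theta w}{N}\Big)-\theta(w-N)+16\eta^2\theta w.$$

Thus $y=\theta w/N$ satisfies $y/2\le1+\log(1+C_3y)$, which forces $y\le C$. This proves (15).

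*Finding a sparse part.* Call a box or tile *heavy* if it holds more than $4C_4/\theta$ selections, and *light* otherwise. There are at most $\gamma\theta/(4C_4)$ heavy sets of each kind. By (15), at most $\gamma/2$ selections lie in both a heavy box and a heavy tile. Hence at least $\gamma/4$ lie in light tiles, or at least $\gamma/4$ lie in light boxes.

The selections in light tiles are $(1/\Omega,C/\theta)$-sparse. In the first case this gives (II) if $\Omega>D$. If $\Omega=D$, it gives (I), because $1/\theta=\gamma/n^2$.

In the second case, the light outer boxes hold at most

$$C(n+\sqrt\delta n^2)/\theta=C(1/n+\sqrt\delta)\gamma$$

selections. Fix $\delta$ small and $n_0$ large so that this is at most $\gamma/8$. The light inner boxes then hold at least $\gamma/8$ selections, and these satisfy (I) by property 3 of Lemma 6. □

### 6.4 Combining the Robots

*Proof of Theorem 2.* Write $v^{(r)}$ and $n_r$ for the quantities (13) in cell $q_r$. Give each cell type I or II according to Lemma 7, choosing either if both apply.

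Suppose that, in each of at least $m/4$ cells, we take between $\gamma/8$ and $\gamma$ points that are $(1/n_r,C\gamma/n_r^2)$-sparse. We claim that their union $W$ satisfies

$$F(W)\ge cF_K^*. \tag{16}$$

Put $h=R/d_*$. By Lemma 5, $1/n_r\le Ch$. A disc of radius $h$ therefore contains at most $C\gamma\min(h^2,1)$ points from any one cell. By regularity, it meets at most $C(1+h^2)$ cells. It thus contains at most $C\gamma h^2\le CK/d_*^2$ points in total, and Lemma 4 gives (16).

If at least half the cells have type I, then (16) and monotonicity prove the theorem. Otherwise, let $v$ be a median of $v^{(r)}$ over the cells of type II, and put $\theta=v/(1+v)$.

At least $m/4$ cells of type II have $v^{(r)}\ge v$. Let $\Omega$ be the largest of their frequencies from Lemma 7. Then $\nu[\Omega,\infty)\ge cv$. A disc of radius $1/\Omega\le1$ meets boundedly many cells, so the union of their sparse parts is $(1/\Omega,C/\theta)$-sparse. It has at least $K/32$ points, and Lemma 3 gives

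$$F(Z)\ge cK\log(1+v). \tag{17}$$

At least $m/4$ cells have $v^{(r)}\le v$. In each of these, place $\gamma$ comparison points on a square grid of spacing $c/\sqrt\gamma$, and let $O$ be their union. Since $n_r\le\sqrt\gamma$, inequality (16) applies to $O$. Every point of $O$ has variance at most $2v$ given $Z$. By (3) and (17),

$$cF_K^*\le F(O)\le F(Z\cup O)\le F(Z)+\tfrac K2\log(1+2v)\le CF(Z).$$

This proves (10). □

## 7 Conclusion

The worst-case ratio of partitioned greedy selection on smooth isotropic planar fields is $\Theta(1/m)$, even with the best equal-area convex partition of a square. For radially nonincreasing spectra and regular convex partitions, the ratio is bounded below by a constant. For the usual isotropic models, communication while selecting observations can therefore improve the information gain on such partitions by at most a constant factor.

Two quantitative questions remain. Our constant $c(\kappa)$ is small and has not been optimised, and its best value for square cells is unknown. Our example uses exact maximisation and a very high signal-to-noise ratio. The worst-case ratio for isotropic fields with bounded signal-to-noise ratio is left open.

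## References

[Barthelmé and Usevich, 2021] S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 42(1):17–57, 2021.

[Corah and Michael, 2018] M. Corah and N. Michael. Distributed submodular maximization on partition matroids for planning on large sensor networks. In *Proc. of IEEE CDC*, 2018.

[Dai and Prymak, 2022] F. Dai and A. Prymak. Optimal polynomial meshes exist on any multivariate convex domain. arXiv:2205.14111, 2022.

[DeVore *et al.*, 2013] R. DeVore, G. Petrova, and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.*, 37:455–466, 2013.

[Fornberg *et al.*, 2006] B. Fornberg, E. Larsson, and G. Wright. A new class of oscillatory radial basis functions. *Comput. Math. Appl.*, 51(8):1209–1222, 2006.

[Grimsman *et al.*, 2019] D. Grimsman, M. S. Ali, J. P. Hespanha, and J. R. Marden. The impact of information in distributed submodular maximization. *IEEE Trans. Control Netw. Syst.*, 6(4):1334–1343, 2019.

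[Ingham, 1936] A. E. Ingham. Some trigonometrical inequalities with applications to the theory of series. *Math. Z.*, 41:367–379, 1936.

[Janz *et al.*, 2026] D. Janz, A. Akhavan, and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

[Krause *et al.*, 2008] A. Krause, A. Singh, and C. Guestrin. Near-optimal sensor placements in Gaussian processes: Theory, efficient algorithms and empirical studies. *J. Mach. Learn. Res.*, 9:235–284, 2008.

[Kroó, 2019] A. Kroó. On the existence of optimal meshes in every convex domain on the plane. *J. Approx. Theory*, 238:26–37, 2019.

[Leja, 1957] F. Leja. Sur certaines suites liées aux ensembles plans et leur application à la représentation conforme. *Ann. Polon. Math.*, 4:8–13, 1957.

[Mirrokni and Zadimoghaddam, 2015] V. Mirrokni and M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. In *Proc. of ACM STOC*, 2015.

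[Mirzasoleiman *et al.*, 2016] B. Mirzasoleiman, A. Karbasi, R. Sarkar, and A. Krause. Distributed submodular maximization. *J. Mach. Learn. Res.*, 17, 2016.

[Nemhauser *et al.*, 1978] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions–I. *Math. Program.*, 14(1):265–294, 1978.

[Patten *et al.*, 2013] T. Patten, R. Fitch, and S. Sukkarieh. Large-scale near-optimal decentralised information gathering with multiple mobile robots. In *Proc. of Australasian Conference on Robotics and Automation*, 2013.

[Singh *et al.*, 2009] A. Singh, A. Krause, and W. Kaiser. Nonmyopic adaptive informative path planning for multiple robots. In *Proc. of IJCAI*, pages 1843–1850, 2009.

[Srinivas *et al.*, 2010] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. In *Proc. of ICML*, 2010.

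[Wenzel *et al.*, 2021] T. Wenzel, G. Santin, and B. Haasdonk. A novel class of stabilized greedy kernel approximation algorithms: Convergence, stability and uniform point distribution. *J. Approx. Theory*, 262, 2021.
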